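# Multifrontal regularized Newton: nonconvex optimization with small treewidth in $\tilde O(n+\epsilon^{-3/2})$ operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cubic regularization finds an $\epsilon$-critical point in $O(\epsilon^{-3/2})$ iterations, but each iteration visits all $n$ variables. We show that for problems of small treewidth these two factors can be added rather than multiplied. Let $f$ be a sum of element functions with $L$-Lipschitz Hessians, each variable occurring in a bounded number of elements. Let a tree decomposition of bounded width be given, and let $\Delta$ bound the initial optimality gap. We present a deterministic algorithm that finds a point with $\|\nabla f\|_\infty\le\epsilon$ and $\nabla^2f\succeq-O(\sqrt{L\epsilon})I$ in $\tilde O(n+\sqrt L\,\Delta\,\epsilon^{-3/2})$ element evaluations and exact arithmetic operations. The dependence on the width is polynomial. For small $\epsilon$, the bound is optimal up to logarithms among deterministic methods that use only element gradients and Hessians. We give variants for unknown $L$ and for bounded polyhedra with a strictly feasible starting point. The latter also solves linear programs of small treewidth deterministically in nearly linear time.

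**Keywords:** Nonconvex optimization — regularized Newton methods — partial separability — multifrontal factorization — worst-case complexity

## Introduction

We consider the partially separable problem [14]

$$\min_{x\in\mathbb R^n} f(x)=\sum_{e=1}^m f_e(x_e),\tag{1}$$

where $x_e$ collects the variables in a nonempty set $V_e\subseteq\{1,\dots,n\}$ and every variable belongs to some $V_e$. Convexity is not assumed. The *sparsity graph* joins two variables when they occur in a common element.

Cubic regularization [5, 20] reaches an approximate critical point in $O(\epsilon^{-3/2})$ iterations, which is optimal for general functions [4]. Dussault [13] proposed a variant, ARC$_q$, aimed at large sparse problems. It needs one $LDL^t$ factorization for each successful iteration and none for the others. Its total cost is still a product: an iteration count times the cost of a pass over the whole problem.

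This product can occur even for tridiagonal Hessians. The chain function of [4] has $n$ variables, an optimality gap $O(n)$, and elements with $O(1)$-Lipschitz Hessians. Started at the origin, Newton, trust-region, cubic and quasi-Newton methods need $n$ iterations before $\|\nabla f\|_\infty\le1$, and hence of order $n^2$ element evaluations.

We show that one factorization is enough for the entire run, and that all further work can be confined to paths in its assembly tree.

**Main theorem.** *Assume that each $f_e$ depends on at most $k$ variables and has an $L$-Lipschitz Hessian, that each variable occurs in at most $\rho$ elements, and that $f(x^0)-\inf f\le\Delta$. Let $L$, $\rho$ and a tree decomposition of the sparsity graph with $O(n)$ bags of size at most $\tau$ be given. For $\epsilon>0$ put*

$$T=\rho^{3/2}\sqrt L\,\Delta\,\epsilon^{-3/2}.$$

*A deterministic algorithm computes $\hat x$ with $f(\hat x)\le f(x^0)$ and*

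$$\|\nabla f(\hat x)\|_\infty\le\epsilon,\qquad \nabla^2f(\hat x)\succeq-2\sqrt{\rho L\epsilon}\;I.\tag{2}$$

*It uses $m+O(T\log^5m)$ evaluations of the gradient and Hessian of a single element, and*

$$O\big(\tau^2(n+m\log m+kT\log^6m)\big)$$

*operations of exact real arithmetic.*

No bound on $\|\nabla^2f\|$ is required. On the chain function the total cost is $\tilde O(n)$. More generally, suppose that $\tau$, $\rho$, $L$ and $\epsilon$ are fixed and that $\Delta$ is proportional to $n$, as is natural for a sum of $n$ comparable terms. Then the usual quadratic bound becomes nearly linear. For a tolerance $\epsilon$ in the Euclidean norm and bounded $\tau,\rho$, we obtain $\tilde O(n+n^{3/4}\sqrt L\Delta\epsilon^{-3/2})$, in place of $O(n\sqrt L\Delta\epsilon^{-3/2})$.

To our knowledge, no earlier method has an operation count that is additive in $n$ and $\epsilon^{-3/2}$. Regularization methods for partially separable functions [6], lazy Hessian methods [1, 10] and accelerated first-order methods [2] all spend at least $n$ operations per iteration. Greedy coordinate descent [21] has cheap iterations on sparse problems, but its nonconvex bound is of order $\epsilon^{-2}$ and involves $\|\nabla^2f\|$. The greedy block cubic method of [9] has order $\epsilon^{-3/2}$ for the selected block, but $\epsilon^{-2}$ for the whole gradient.

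The closest complexity result concerns convex problems. Dong, Lee and Ye [11] solve linear and structured convex programs of small treewidth in nearly linear expected time; see [15] for refinements. They follow a central path, represent the iterate implicitly, and use random sketches to detect the coordinates that have moved. Our method needs neither a central path nor sketches. For linear programs in inequality form, it attains their order $\tilde O(m\tau^2\log(1/\epsilon))$ deterministically.

The closest algorithm is iSAM2 [17], used in robotics. It relinearizes only the variables that have moved, refactorizes only the affected fronts, and stops back substitution when the changes become small. We know of no worst-case guarantee for it on nonconvex problems. We also draw on partial updating [18], structured trust regions [8] and nonlinear elimination [19].

The new ingredient is an accounting device. Each node of the tree remembers where its variables were when it was last treated, and a quadratic penalty ties the iterate to that position. When the variables have moved far, removing the penalty pays for treating the node again. Otherwise the whole subtree follows its boundary implicitly. This gives stationarity only in a weak sense, but one final Levenberg–Marquardt step makes every component of the gradient small.

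As in [13], gradients are row vectors. Arithmetic operations include comparisons and square roots. Logarithms in $O(\cdot)$ bounds are read as at least $1$, and $\tilde O$ hides powers of $\log m$.

Section 1 states the assumptions and the algorithm, and Section 2 gives two preliminary lemmas. Section 3 proves convergence. Section 4 bounds the number of evaluations, with and without constraints. Section 5 gives the matrix implementation and proves the main theorem.

## 1. Assumptions and algorithm

### 1.1 Scaled elements

We allow each element its own variable scaling, in order to cover barrier terms. Let $f_e$ be $\mathcal C^2$ on an open set $\Omega_e$. Assume that $f$ is bounded below on $\Omega=\{x:x_e\in\Omega_e\text{ for all }e\}$ and that $x^0\in\Omega$.

An *evaluation* of element $e$ at $c\in\Omega_e$ returns $\nabla f_e(c)$, $\nabla^2f_e(c)$ and a matrix $M_e(c)\succeq0$. Write $|u|_{e,c}=(u^tM_e(c)u)^{1/2}$. We assume the following, for given $L,h>0$ and $k\ge1$.

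- **(A1)** If $|u|_{e,c}\le h$, then $c+u\in\Omega_e$ and $|\xi^t(\nabla^2f_e(c+u)-\nabla^2f_e(c))\xi|\le L|u|_{e,c}\,|\xi|_{e,c}^2$ for all $\xi$.
- **(A2)** For any points $c^e\in\Omega_e$ and any nonzero $\xi\in\mathbb R^n$, we have $\sum_e|\xi_e|_{e,c^e}^2>0$.
- **(A3)** The differences $\nabla^2f_e(c)-\nabla^2f_e(c')$ and $M_e(c)-M_e(c')$ have rank at most $k$.

In the setting of the main theorem, these hold with $M_e=I$ and any $h$.

Let $c^e$ be the point at which element $e$ was last evaluated. We write $q_e$ for its quadratic Taylor model there, $H_e$ for its Hessian, $M_e$ for its scaling matrix and $|\cdot|_e$ for its seminorm. By polarization and integration, (A1) gives, for $|u|_e\le h$,

$$f_e(c^e+u)\le q_e(c^e+u)+\tfrac L6|u|_e^3,\qquad |(\nabla f_e-\nabla q_e)(c^e+u)\,\xi|\le\tfrac L2|u|_e^2\,|\xi|_e.\tag{3}$$

### 1.2 The assembly tree

Fix a rooted tree whose leaves are the elements, all at the same depth. The *level* $\ell(v)$ of a node is $1$ at the leaves and $D\ge2$ at the root. We write $w\le v$ if $w$ lies in the subtree of $v$, and put $V_v=\bigcup_{e\le v}V_e$.

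The *boundary* of a leaf is $\partial e=V_e$. For an internal node $v$, the boundary $\partial v$ consists of the variables of $V_v$ that also occur in an element outside the subtree. The *interior* is $I_v=V_v\setminus\partial v$. As in the multifrontal method [12], an internal node has a front and a set of pivots,

$$F_v=\bigcup_{w\text{ child of }v}\partial w,\qquad Y_v=F_v\setminus\partial v.$$

Then $\partial v\subseteq F_v$, and $I_v$ is the disjoint union of $Y_v$ and the interiors of the children. The interior of the root contains all the variables.

We use the parameters

$$\delta=\frac h{3D^2},\qquad R=D\delta,\qquad\omega=LR,\qquad\lambda=4D\omega=\frac{4Lh}3,\qquad\eta=\frac{\omega\delta^2}3=\frac{Lh^3}{81D^5}.\tag{4}$$

For vectors defined at least on $V_v$, set

$$\langle u,\xi\rangle_v=\sum_{e\le v}u_e^tM_e\xi_e,\qquad\|u\|_v^2=\langle u,u\rangle_v,\qquad K_v[u,\xi]=\sum_{e\le v}u_e^t(H_e+\lambda M_e)\xi_e.$$

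We omit the subscript at the root.

Let $\mathcal I_v$ be the space of vectors supported on $I_v$. These vectors vanish on all elements outside the subtree, so (A2) makes $\|\cdot\|_v$ a norm on $\mathcal I_v$. Call $u$ *$v$-harmonic* if $K_v[u,\xi]=0$ for every $\xi\in\mathcal I_v$. A $v$-harmonic vector is $w$-harmonic for every $w\le v$. Steps at an internal node $v$ are taken in the space

$$\mathcal B_v=\{s\in\mathcal I_v:\ s\text{ is }w\text{-harmonic for every child }w\text{ of }v\}.$$

### 1.3 The algorithm

Each node is either *open* or *closed*. A closed node $v$ has a center $c^v\in\mathbb R^{V_v}$. Leaves are always closed, with their evaluation points as centers. The algorithm decreases the potential

$$\Phi(x)=\sum_eq_e(x_e)+\frac\omega2\sum_{v\text{ closed}}\|x-c^v\|_v^2.\tag{5}$$

```
Multifrontal_Newton(x⁰, L, h)
  x ← x⁰; evaluate every element at x; declare all internal nodes open
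  for each internal node v, children before parents: Settle(v)
  d ← the solution of K[d,ξ] = −∇Φ(x)ξ for all ξ ∈ Rⁿ
  Result ← x + d

Settle(v)                        {v is open, its children are closed}
  loop
    if some child w has ‖x − c^w‖_w > δ then                {Refresh}
      if w is a leaf then evaluate it at x_w, so that c^w = x_w
      else open w; Settle(w)
    else if some s ∈ B_v has ‖s‖_v = δ and K_v[s,s] ≤ λδ²/2 then
      choose the sign of s so that ∇Φ(x)s ≤ 0
      x ← x + s                                      {Curvature step}
    else
      s ← the vector of B_v with K_v[s,ξ] = −∇Φ(x)ξ for all ξ ∈ B_v
      if ‖s‖_v > δ then x ← x + δ s/‖s‖_v               {Newton step}
      else c^v ← x restricted to V_v; close v; return
```

**Algorithm 1:** Multifrontal regularized Newton.

An *event* is a refresh, a curvature step or a Newton step. The algorithm is written in terms of the full vectors $x$ and $c^v$. Section 5 shows how to avoid forming them.

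## 2. Preliminary results

The ancestors of an open node are open. Thus, while a node is closed, no center, model or scaling in its subtree changes.

**Lemma 2.1** *Algorithm 1 is well defined and keeps $x$ in $\Omega$. At all times, each closed node $v$ has the following properties.*

1. *$K_v$ is positive definite on $\mathcal I_v$. If $v$ is internal, then $\mathcal I_v$ is the $K_v$-orthogonal direct sum of $\mathcal B_v$ and the spaces $\mathcal I_w$ of its children, and $K_v[s,s]\ge\frac\lambda2\|s\|_v^2$ on $\mathcal B_v$.*
2. *$x-c^v$ is $v$-harmonic.*
3. *$\|x-c^v\|_v\le(D-\ell(v)+1)\delta\le R$.*

*Proof.* We argue by induction on the actions of the algorithm.

Suppose that the children $w$ of $v$ are closed. Each $K_w$ is positive definite on $\mathcal I_w$, so a vector of $\mathcal I_v$ is made $w$-harmonic by subtracting a unique vector of $\mathcal I_w$. This gives the direct sum. It is orthogonal by the definition of $\mathcal B_v$, and because different children have no common element. The last branch of the loop is reached only if $K_v[s,s]>\frac\lambda2\|s\|_v^2$ for all nonzero $s\in\mathcal B_v$. Its linear system is therefore uniquely solvable, and property 1 holds when $v$ closes.

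Properties 2 and 3 hold when a center is set, since then $x-c^v=0$. It remains to consider a step $s\in\mathcal B_v$ at an open node $v$. The step is $w$-harmonic for every $w<v$, and it vanishes on the variables of every other closed node. Property 2 is therefore preserved.

The step has length $\delta$ and is taken only when no child needs a refresh. Afterwards each child $w$ satisfies

$$\|x-c^w\|_w\le2\delta\le(D-\ell(w)+1)\delta.$$

If $w'$ is a child of a closed node $w$, the test made when $w$ closed gives $\|c^w-c^{w'}\|_{w'}\le\delta$. Hence $\|x-c^{w'}\|_{w'}\le\|x-c^w\|_w+\delta$, and property 3 follows down the subtree.

At the leaves, property 3 and (A1) give $x\in\Omega$, because $R\le h$. ∎

When all strict descendants of $v$ are closed, define

$$\Phi_v(x)=\sum_{e\le v}q_e(x_e)+\frac\omega2\sum_{w<v}\|x-c^w\|_w^2.$$

Each element of the subtree occurs in exactly $\ell(v)-1$ of these penalties. Hence

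$$\nabla^2\Phi_v=K_v-\big(\lambda-(\ell(v)-1)\omega\big)\langle\cdot,\cdot\rangle_v.\tag{6}$$

If $v$ is open, then $\Phi-\Phi_v$ does not depend on the variables in $I_v$.

**Lemma 2.2** *At all times $\Phi(x)\ge f(x)$. Each event decreases $\Phi(x)$ by at least $\eta$, and closing a node leaves it unchanged. For a refresh of an internal node, the decrease occurs when the node is opened.*

*Proof.* Put $u=x_e-c^e$. Since $|u|_e\le R$ and $\omega=LR$, (3) gives

$$f_e(x_e)\le q_e(x_e)+\tfrac\omega6|u|_e^2.$$

The penalties at the leaves therefore ensure that $\Phi(x)\ge f(x)$.

When a leaf is refreshed, its strict ancestors are open, so only its own two terms in (5) change. Their sum goes from $q_e(x_e)+\frac\omega2|u|_e^2$ to $f_e(x_e)$. The decrease is at least $\frac\omega3|u|_e^2>\eta$.

Opening an internal node removes a penalty larger than $\omega\delta^2/2$. Closing a node adds a penalty equal to zero.

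For $s\in\mathcal B_v$ with $\|s\|_v=\delta$, equation (6) and $D\omega=\lambda/4$ give

$$\Phi(x+s)-\Phi(x)\le\nabla\Phi(x)s+\tfrac12K_v[s,s]-\tfrac38\lambda\delta^2.$$

For a curvature step, the first two terms add up to at most $\lambda\delta^2/4$. A Newton step is $ts^*$, where $0<t<1$ and $s^*$ solves the linear system. The first two terms then add up to $(-t+t^2/2)K_v[s^*,s^*]\le0$. In both cases the decrease is at least $\lambda\delta^2/8\ge\eta$. ∎

## 3. Global convergence

When the last call of `Settle` returns, a deep node may not have been examined for a long time, and the gradient of $f$ need not be small. We show that the final step corrects this while moving each element by at most $h$.

**Theorem 3.1** *Under (A1) and (A2), Algorithm 1 terminates. Let $N$ be its number of events, let $\hat x$ be its result, and let $c^e$ and $|\cdot|_e$ have their final values. Then:*

1. *$|\hat x_e-c^e|_e\le h$ for every $e$, so that $\hat x\in\Omega$.*
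2. *There are row vectors $\psi_e$ such that, for all $\xi$,*
$$\nabla f(\hat x)\xi=\sum_e\psi_e\xi_e,\qquad|\psi_e\xi_e|\le2Lh^2|\xi_e|_e.$$
3. *$\xi^t\nabla^2f(\hat x)\xi\ge-\frac73Lh\sum_e|\xi_e|_e^2$ for all $\xi$.*
4. *$f(\hat x)\le f(x^0)-N\eta$.*

*Proof.* Initially $\Phi(x^0)=f(x^0)$, and $f$ is bounded below. By Lemma 2.2 there are finitely many events. Every pass through the loop is an event or a return, so the algorithm terminates. Let $x$ be the iterate before the final step. At that time all nodes are closed.

*Part 1.* By Lemma 2.1, $K$ is positive definite, and $\mathbb R^n$ is the $K$-orthogonal sum of the spaces $\mathcal B_v$ over the internal nodes. Hence $d=\sum_vd_v$, where $d_v\in\mathcal B_v$ solves

$$K_v[d_v,\xi]=-\nabla\Phi(x)\xi\qquad(\xi\in\mathcal B_v).$$

Let $s_v$ be the vector computed when $v$ last closed. It satisfies

$$\|s_v\|_v\le\delta,\qquad K_v[s_v,\xi]=-\nabla\Phi_v(c^v)\xi\qquad(\xi\in\mathcal B_v).$$

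For $\xi\in\mathcal B_v$ we have $K_v[x-c^v,\xi]=0$, because $x-c^v$ is $v$-harmonic. Using (6), we obtain

$$\nabla\Phi(x)\xi-\nabla\Phi_v(c^v)\xi=-\big(\lambda-(\ell(v)-1)\omega\big)\langle x-c^v,\xi\rangle_v+\omega\sum_{v'\ge v}\langle x-c^{v'},\xi\rangle_v.$$

The element Hessians have disappeared from the right-hand side. By Lemma 2.1(3), its absolute value is at most

$$(\lambda+D\omega)R\|\xi\|_v=\tfrac54\lambda R\|\xi\|_v.$$

Take $\xi=d_v-s_v$ and use $K_v[\xi,\xi]\ge\frac\lambda2\|\xi\|_v^2$. This gives $\|d_v-s_v\|_v\le\frac52R$. Since $\delta\le R/2$, we conclude that $\|d_v\|_v\le3R$.

The vector $d_v$ vanishes on $V_e$ unless $v$ is one of the $D-1$ strict ancestors of $e$. Therefore

$$|d_e|_e\le3(D-1)R,\qquad|\hat x_e-c^e|_e\le|d_e|_e+R\le3DR=h.$$

*Part 2.* Put $\pi_e=\sum_{v\ge e}(x-c^v)_e$, so that $|\pi_e|_e\le DR$. The equation defining $d$ reads

$$\sum_e\nabla q_e(\hat x_e)\xi_e=-\sum_e(\lambda d_e+\omega\pi_e)^tM_e\xi_e.$$

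We may thus take

$$\psi_e=\nabla f_e(\hat x_e)-\nabla q_e(\hat x_e)-(\lambda d_e+\omega\pi_e)^tM_e.\tag{7}$$

By (3) and (4),

$$|\psi_e\xi_e|\le\Big(\frac{Lh^2}2+\lambda h+\omega DR\Big)|\xi_e|_e=Lh^2\Big(\frac12+\frac43+\frac1{9D}\Big)|\xi_e|_e\le2Lh^2|\xi_e|_e.$$

*Part 3.* By (A1) and part 1,

$$\xi^t\nabla^2f(\hat x)\xi\ge K[\xi,\xi]-(\lambda+Lh)\|\xi\|^2.$$

Here $K$ is positive definite and $\lambda+Lh=\frac73Lh$.

*Part 4.* The Hessian of $\Phi$ is $K-\frac34\lambda\langle\cdot,\cdot\rangle$, so $\Phi(\hat x)\le\Phi(x)-\frac38\lambda\|d\|^2$. With $u=\hat x_e-c^e$, we claim that

$$\tfrac L6|u|_e^3\le\tfrac\omega2|u|_e^2+\tfrac38\lambda|d_e|_e^2.$$

If $|u|_e\le3R$, the first term on the right suffices. Otherwise $|u|_e\le\frac32|d_e|_e$, and the left side is at most $\frac38Lh|d_e|_e^2$. Summing over $e$ and using (3),

$$f(\hat x)\le\Phi(\hat x)+\tfrac38\lambda\|d\|^2\le\Phi(x)\le f(x^0)-N\eta.\qquad∎$$

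## 4. Complexity bounds

Algorithm 1 makes at most $m+N$ element evaluations. We now bound $N$.

**Corollary 4.1** *Assume that the $f_e$ have $L$-Lipschitz Hessians, that each variable occurs in at most $\rho$ elements, and that $f(x^0)-\inf f\le\Delta$. With $M_e=I$ and $h=\sqrt{\epsilon/(2\rho L)}$, the result of Algorithm 1 satisfies (2) and $\|\nabla f(\hat x)\|_2\le\epsilon\sqrt{m/\rho}$. Moreover, $N\le230D^5T$.*

*Proof.* Each $\psi_e$ has Euclidean norm at most $2Lh^2=\epsilon/\rho$, and each component of the gradient receives at most $\rho$ contributions. This gives the bound in the maximum norm. By Cauchy–Schwarz, it also gives

$$\|\nabla f(\hat x)\|_2^2\le\rho\sum_e\|\psi_e\|_2^2\le m\epsilon^2/\rho.$$

The curvature bound follows from $\sum_e\|\xi_e\|_2^2\le\rho\|\xi\|_2^2$ and $\frac73\rho Lh<2\sqrt{\rho L\epsilon}$. Finally, $N\le\Delta/\eta=81\cdot2^{3/2}D^5T$. ∎

A Euclidean tolerance $\epsilon$ is therefore reached within $230D^5(\rho m)^{3/4}\sqrt L\Delta\epsilon^{-3/2}$ events.

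### 4.1 Linear inequality constraints

Consider minimizing $F(x)$ subject to $r_j(x)=a_jx-b_j\ge0$, where the rows $a_j$ are nonzero. Assume that:

- $F$ is a sum of elements with $L$-Lipschitz Hessians, each variable occurring in at most $\rho$ of them;
- the feasible set is bounded and $x^0$ is strictly feasible;
- every feasible $x$ satisfies $F(x^0)-F(x)\le\Delta$ and $r_j(x)\le\chi\,r_j(x^0)$ for all $j$.

We treat each constraint as one more element, and let $m$ count both kinds. Logarithmic barriers have been used to obtain $O(\epsilon^{-3/2})$ iteration bounds for linearly constrained problems in [16].

**Corollary 4.2** *Let $h=\sqrt{\epsilon/(2\rho L)}$ and $\nu=16Lh^3$. Applied to $f=F-\nu\sum_j\log r_j$ with the scalings given below, Algorithm 1 yields a strictly feasible $\hat x$ and multipliers $y_j>0$ such that*

$$\Big\|\nabla F(\hat x)-\sum_jy_ja_j\Big\|_\infty\le\epsilon,\qquad\frac\nu3\le y_jr_j(\hat x)\le2\nu,$$

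$$\nabla^2F(\hat x)+5\nu\sum_j\frac{a_j^ta_j}{r_j(\hat x)^2}\succeq-2\sqrt{\rho L\epsilon}\;I.$$

*The number of events is at most $D^5(230\,T+1296\,m\log\chi)$.*

*Proof.* Use the Euclidean norm for the elements of $F$. For the element $-\nu\log r_j$, use

$$|u|_{j,c}=4h\,|a_ju|/r_j(c).$$

If $|u|_{j,c}\le h$, then $t=a_ju/r_j(c)$ satisfies $|t|\le\frac14$, and so $|(1+t)^{-2}-1|\le4|t|$. The second derivative in the direction $\xi$ therefore changes by at most

$$4\nu|t|\Big(\frac{a_j\xi}{r_j(c)}\Big)^2=L|u|_{j,c}\,|\xi|_{j,c}^2.$$

This is (A1). Boundedness of the feasible set gives (A2). The barrier elements satisfy (A3) with rank one.

By Theorem 3.1, $r_j(\hat x)/r_j(c^j)\in[\frac34,\frac54]$. Since $\psi_j$ vanishes on the kernel of $a_j$, we have $\psi_j=4h\theta_ja_j/r_j(c^j)$ for some $|\theta_j|\le2Lh^2$. Set

$$y_j=\frac\nu{r_j(\hat x)}+\frac{4h\theta_j}{r_j(c^j)}.$$

Then $|y_jr_j(\hat x)-\nu|\le10Lh^3=\frac58\nu$. Also, $\nabla F(\hat x)-\sum_jy_ja_j$ is the sum of the $\psi_e$ belonging to $F$, which is bounded as in Corollary 4.1.

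In Theorem 3.1(3), constraint $j$ contributes at most $\frac73\cdot\frac{25}{16}\,\nu\,(a_j\xi/r_j(\hat x))^2$. Adding the Hessian of the barrier gives a coefficient below $5\nu$.

Finally, $f(x^0)-\inf f\le\Delta+\nu m\log\chi$ and $\eta=\nu/(1296D^5)$. ∎

### 4.2 A lower bound

If all elements are children of the root, then $D=2$, and Corollary 4.1 gives $O(m+T)$ evaluations for any sparsity pattern. This order is optimal for the information that Algorithm 1 uses. The proof adapts the periodic resisting oracle of [7].

**Proposition 4.3** *Let $m\ge\rho$ and $\Delta\ge6\epsilon^{3/2}/\sqrt L$. Consider a deterministic algorithm that sees only element gradients and Hessians, and that achieves $\|\nabla f\|_\infty\le\epsilon$ on every problem of Corollary 4.1. On some problem with univariate elements, it makes at least $\max\{m,\ T/22-\rho\}$ evaluations.*

*Proof.* Let the first $\rho$ elements depend on the first variable, and give every other element its own variable.

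First answer zero to all queries. Suppose that some element is never evaluated, and let $\hat t$ be the returned value of its variable. That element could be $(2\epsilon/\beta)\sin(\beta(t-\hat t))$, with $\beta=\sqrt{L/(2\epsilon)}$. This problem is admissible and the answer is wrong for it. Thus $m$ evaluations are needed.

Next let $Q+\rho\le T/22$. Answer the first $Q$ queries with $f_e'=-2\epsilon/\rho$ and $f_e''=0$ for $e\le\rho$, and with zero for the other elements. Put $\Lambda=\Delta/(2\epsilon)$. For each $e\le\rho$, mark its query points on the circle $\mathbb R/\Lambda\mathbb Z$. Also mark the first coordinate of the result, or an arbitrary point if the algorithm has not stopped. The $\rho$ circles are cut into at most $Q+\rho$ arcs, of total length $\rho\Lambda$.

On an arc parametrized by $t\in[0,g]$, put $w_e(t)=Lt^2(g-t)^2/(2g^2)$. This function is nonnegative and vanishes with its derivative at both ends. It satisfies $|w_e''|\le L$ and has integral $Lg^3/60$. By convexity of the cube, the sum of these integrals is at least

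$$\frac{L(\rho\Lambda)^3}{60(Q+\rho)^2}\ge2\epsilon\Lambda.$$

We can therefore choose $\theta\in(0,1]$ so that the derivatives $f_e'=-2\epsilon/\rho+\theta w_e$ have a sum with mean zero. Then $f$ is periodic and $f'\ge-2\epsilon$, so its oscillation is at most $\Delta$. It agrees with all the answers, and $f'=-2\epsilon$ at the result, if there is one. A correct algorithm must make more than $Q$ evaluations. ∎

The proposition does not cover algorithms that use function values or randomization.

## 5. Efficient matrix implementation

For an internal node put $\kappa_v=|F_v|^2+\sum_{w\text{ child of }v}(1+|\partial w|^2)$, and define

$$C=\sum_v\big(\kappa_v+|Y_v||F_v|^2\big),\qquad P=\max_e\sum_{v>e}\kappa_v.$$

Thus $C$ is the order of the cost of one multifrontal factorization, and $P$ is the storage along one path of the tree.

The next lemma collects two elementary facts. Updates of indefinite factorizations go back to [22].

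**Lemma 5.1** *Let $A$ be a symmetric matrix of order $p$.*

1. *If $A$ has rank $j$, it can be written as a sum of $j$ terms $\pm uu^t$ in $O(p^2(1+j))$ operations.*
2. *Call $(X,J)$ a diagonalization of $A$ if $X$ is nonsingular and $X^tAX=J$ is diagonal with entries in $\{0,\pm1\}$. A diagonalization can be computed in $O(p^3)$ operations, and updated to one of $A\pm uu^t$ in $O(p^2)$ operations.*

*Proof.* If $A\ne0$, some coordinate vector or sum of two coordinate vectors $\xi$ has $\xi^tA\xi\ne0$. Subtracting $A\xi\xi^tA/(\xi^tA\xi)$ lowers the rank by one. This proves part 1.

For the update, group the indices according to the three possible entries of $J$. One Householder reflection in each group preserves $J$ and leaves at most three nonzero entries in $X^tu$. It remains to diagonalize a block of order at most three by congruence. The initial computation follows from part 1 and at most $p$ updates, starting from $(I,0)$. ∎

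A diagonalization shows whether $A$ is positive definite. If it is not, a column of $X$ is a nonzero direction of nonpositive curvature. If it is, then $A^{-1}=XX^t$.

**Theorem 5.2** *Under (A1)–(A3), a run of Algorithm 1 with $N$ events can be carried out in $O(C+kPN)$ operations, in addition to the element evaluations.*

*Proof.* *Stored data.* For a closed node $w$, each $\zeta\in\mathbb R^{\partial w}$ has a unique $w$-harmonic extension $\mathcal E_w\zeta$, by Lemma 2.1(1). We store the boundary values $c^w_{\partial w}$, two matrices $S_w,G_w$ and a row vector $g_w$, defined by

$$\zeta^tS_w\zeta=K_w[\mathcal E_w\zeta,\mathcal E_w\zeta],\qquad\zeta^tG_w\zeta=\|\mathcal E_w\zeta\|_w^2,\qquad g_w\zeta=\nabla\Phi_w(c^w)\mathcal E_w\zeta.$$

For a leaf these are $H_e+\lambda M_e$, $M_e$ and $\nabla f_e(c^e)$.

Put $\zeta=x_{\partial w}-c^w_{\partial w}$. Lemma 2.1(2) gives $\|x-c^w\|_w^2=\zeta^tG_w\zeta$. By (6), the derivative of $\Phi_w+\frac\omega2\|\cdot-c^w\|_w^2$ at $x$ along harmonic extensions is

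$$g_w+\zeta^t\big(S_w-(\lambda-\ell(w)\omega)G_w\big).\tag{8}$$

At an open node $v$, let $\hat S$, $\hat G$ and $\hat g$ be the sums of the children's $S_w$, $G_w$ and rows (8), assembled on the front $F_v$. They represent $K_v$, $\langle\cdot,\cdot\rangle_v$ and $\nabla\Phi_v(x)$ on vectors that are harmonic in every child. In this representation, $\mathcal B_v$ consists of the vectors supported on $Y=Y_v$.

We maintain diagonalizations of $\hat S_{YY}$ and of $\hat S_{YY}-\frac\lambda2\hat G_{YY}$. With them, all tests and steps in one pass of the loop cost $O(\kappa_v)$. When $v$ closes, we need

$$Z_v=-\hat S_{YY}^{-1}\hat S_{Y,\partial v},\qquad E=\begin{pmatrix}Z_v\\I\end{pmatrix},\qquad S_v=E^t\hat SE,\qquad G_v=E^t\hat GE,\qquad g_v=\hat gE.$$

The iterate is kept in one array. Its entries in $Y_v$ are current when $v$ is open, and equal those of $c^v$ when $v$ is closed. The variables of $\partial v$ are pivots of ancestors of $v$. When $v$ is opened they are therefore current, and we update $x_{Y_v}$ by adding $Z_v(x_{\partial v}-c^v_{\partial v})$.

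*Initial work and passes.* The first assembly, diagonalizations and closing at $v$ cost $O(\kappa_v+|Y_v||F_v|^2)$. These costs add up to $O(C)$. Apart from the first closings, there are at most $2N$ passes, each costing $O(P)$. It remains to account for the matrix updates.

*Updating a parent.* Suppose that a refresh of a child $w$ of $v$ involves $j\ge0$ evaluations in total. Primes denote new values. By (A3), $K_w$ changes by a matrix of rank at most $2kj$, and $\langle\cdot,\cdot\rangle_w$ by one of rank at most $kj$. With $I=I_w$, the definition of harmonic extension gives

$$(K_w')_{II}\,(\mathcal E_w'-\mathcal E_w)_I=-\big((K_w'-K_w)\mathcal E_w\big)_I.$$

So $\mathcal E_w$ changes by a matrix of rank at most $2kj$. Hence $S_w'-S_w$ and $G_w'-G_w$ have rank $O(kj)$, with an absolute constant that does not depend on the level.

Using Lemma 5.1, we split these two differences into rank-one terms and apply them to $\hat S$, $\hat G$ and the two diagonalizations at $v$. This costs $O(\kappa_v(1+kj))$.

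*Closing a node again.* Suppose that $j$ evaluations took place below $v$ since it was opened. Then $\hat S'-\hat S$ and $\hat G'-\hat G$ are available as sums of $O(kj)$ rank-one terms. We use the identities

$$Z_v'-Z_v=-(\hat S'_{YY})^{-1}\big((\hat S'-\hat S)E\big)_Y,$$

$$S_v'-S_v=E^t(\hat S'-\hat S)E+(E'-E)^t\hat S'E'+E^t\hat S'(E'-E),$$

and the analogue of the second one for $G_v$. They express the changes as $O(kj)$ outer products, each computed in $O(\kappa_v)$ operations.

Thus each evaluation is charged $O(k\kappa_v)$ at each of its ancestors, which is $O(kP)$ in all.

*The final step.* One pass from the root recovers $x$. The same pass computes the boundary values of $\pi_v=\sum_{v'\ge v}(x-c^{v'})$, restricted to $V_v$. Indeed, $\pi_v$ is $v$-harmonic, so $Z_v$ gives its values on $Y_v$, and $\pi_w=\pi_v+x-c^w$ on the boundary of a child $w$. Then

$$\nabla\Phi(x)\xi=\sum_e\big(\nabla q_e(x_e)+\omega\pi_e^tM_e\big)\xi_e.$$

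The stored pivot blocks and the matrices $Z_v$ form a block $LDL^t$ factorization of $K$. One forward and one backward substitution give $d$. All this costs $O(\sum_v\kappa_v)$. ∎

### 5.1 Small treewidth

The following construction is the standard balancing argument for tree decompositions; see [3].

**Lemma 5.3** *From a tree decomposition with $O(n)$ bags of size at most $\tau$, one can construct an assembly tree with*

$$D=O(\log m),\qquad P=O(\tau^2\log m),\qquad C=O\big(\tau^2(n+m\log m)\big)$$

*in $O(\tau^2(n+m\log m))$ operations.*

*Proof.* The case $m\le2$ is immediate. Each $V_e$ is a clique and so lies in a bag. After rooting the decomposition, such a bag is the deepest among the topmost bags of the variables of $V_e$. Attach $e$ to it as a leaf.

Remove branches without elements, split vertices of degree above three, and suppress vertices of degree two. We obtain a tree $U$ with $m$ leaves and internal vertices of degree three. The elements on the two sides of any edge share at most $\tau$ variables.

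Split $U$ recursively by deleting internal vertices. Call *ports* the edges joining a remaining piece to deleted vertices.

- If a piece has at most two ports, delete a centroid. The new pieces have at most half as many vertices and at most three ports.
- If it has three ports, delete the vertex where the paths between them meet. The new pieces have at most two ports.

The pieces that contain elements form a tree of depth $O(\log m)$. Each node has at most three children and a boundary of size at most $3\tau$. Equalize the depths by inserting single-child nodes above the leaves.

There are now $O(m\log m)$ nodes, each with $\kappa_v=O(\tau^2)$, and $\sum_v|Y_v|=n$. This gives the bounds on $C$ and $P$. The centroids take $O(m\log m)$ operations, and the boundaries are found from the leaves upward by counting the occurrences of each variable. ∎

*Proof of the main theorem.* Apply Corollary 4.1 and Theorem 5.2 to the tree of Lemma 5.3. The inequality $f(\hat x)\le f(x^0)$ is Theorem 3.1(4). ∎

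For the constrained problem, let the sparsity graph include the constraints, and let $k$ bound the size of the elements of $F$. The same argument shows that the point and multipliers of Corollary 4.2 are obtained in

$$O\big(\tau^2\,(n+m\log m+k(T+m\log\chi)\log^6m)\big)$$

operations. The multipliers are computed from (7).

### 5.2 An unknown Lipschitz constant

In the setting of Corollary 4.1, we can estimate $L$ by comparing achieved and predicted decrease, as ARC$_q$ does. The comparison is made after a batch of events. Let $\eta(\sigma)$ be the value of $\eta$ when $\sigma$ replaces $L$, also in the choice of $h$. It is proportional to $\sigma^{-1/2}$.

```
Adaptive_Multifrontal_Newton(x, σ₀)
  σ ← σ₀; B ← 1
  loop
    run Algorithm 1 from x with σ for L; interrupt it after B events
    if it finished at x̂ with ‖∇f(x̂)‖∞ ≤ ε and ∇²f(x̂) + 2√(ρσε) I ≻ 0
      then return x̂
    else if it was interrupted at x⁺ with f(x) − f(x⁺) ≥ B η(σ)
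      then x ← x⁺; B ← 2B                                {Successful}
    else σ ← 4σ; B ← ⌈B/2⌉                             {Unsuccessful}
```

**Algorithm 2:** Adaptive variant.

**Corollary 5.4** *Let $\bar\sigma=\max\{\sigma_0,4L\}$ and $\bar N=230D^5\rho^{3/2}\sqrt{\bar\sigma}\,\Delta\epsilon^{-3/2}$. Algorithm 2 returns a point satisfying (2) with $\bar\sigma$ in place of $L$, after*

$$J=O\big(\log(2+L/\sigma_0)+\log(2+\bar N)\big)$$

*rounds. It uses $O(Jm+\bar N)$ element evaluations, now including function values, and $O(JC+kP(\bar N+J))$ operations.*

*Proof.* The proofs of Lemma 2.1 and Theorem 5.2 use (A1) only to ensure that $x\in\Omega$, and here $\Omega=\mathbb R^n$. Each round is therefore well defined for any $\sigma$. Recovering $x^+$ takes one pass from the root, and the stopping test takes one Cholesky factorization. Both cost $O(C)$.

If $\sigma\ge L$, the round is not unsuccessful, by Lemma 2.2 and the strict curvature bound in the proof of Corollary 4.1. Thus $\sigma\le\bar\sigma$, and the number $u$ of unsuccessful rounds is $O(\log(2+L/\sigma_0))$.

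The budgets $B$ of the successful rounds add up to at most $\Delta/\eta(\bar\sigma)\le\bar N$. Hence $B\le\max\{1,2\bar N\}$ throughout, and there are at most $u+\log_2\max\{1,2\bar N\}$ successful rounds. Each unsuccessful round with $B>1$ undoes a distinct earlier doubling. All the budgets together are therefore $O(\bar N+u+1)$, and Theorem 5.2 gives the result. ∎

### 5.3 Linear programming

**Corollary 5.5** *Consider minimizing $\gamma x$ over a bounded polyhedron defined by $m$ inequalities. Let a strictly feasible $x^0$, a bound $\Delta$ and a tree decomposition as in Lemma 5.3 be given, with $\Delta$ and $\chi$ as in Section 4.1. For $0<\epsilon\le\Delta$, a feasible point with optimality gap at most $\epsilon$ can be found deterministically in*

$$O\big(m\tau^2\log^6m\,\log(2\chi\Delta/\epsilon)\big)$$

*operations.*

*Proof.* Distribute the terms of $\gamma x$ among the barrier elements, and use the scalings of Corollary 4.2 with $h=1$ and $L=\nu/16$. There are no other elements, so $k=1$. The proof of that corollary now gives

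$$\gamma=\sum_jy_ja_j,\qquad\nu/3\le y_jr_j(\hat x)\le2\nu.$$

The optimality gap at $\hat x$ is thus at most $2m\nu$.

Start with $\nu=\Delta/m$. This first run has $O(mD^5(1+\log\chi))$ events. Then repeatedly restart from $\hat x$ with $\nu'=\nu/2$. Up to a constant, the new barrier function is

$$\sum_j\big(y_jr_j(x)-\nu'\log r_j(x)\big).$$

At $\hat x$, its $j$th term exceeds its minimum over $r_j>0$ by $\nu'(t-1-\log t)$, where $t=y_jr_j(\hat x)/\nu'\in[\frac23,4]$. This is at most $2\nu'$. By Theorem 3.1(4), the new run has at most $2592\,mD^5$ events.

After $O(\log(2\Delta/\epsilon))$ runs we have $2m\nu\le\epsilon$. Since $n\le m$, Theorem 5.2 and Lemma 5.3 give the stated cost. ∎

## Conclusion

For partially separable problems of small treewidth and bounded overlap, approximate second-order critical points can be computed at the cost of one sparse factorization plus $\tilde O(\epsilon^{-3/2})$ local updates. The analysis rests on two facts. The penalties in (5) pay for every visit to a node. Harmonic extension removes the Hessian from the estimate of the final step, so no condition number enters the bound.

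The results hold in exact arithmetic, and the constants and logarithmic powers are large. We have not carried out numerical experiments. A backward stable implementation and an extension to nonlinear equality constraints remain open.

## References

[1] D. Adil, B. Bullins, A. Sidford, and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. *NeurIPS*, 2025.

[2] N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, and T. Ma. Finding approximate local minima faster than gradient descent. *STOC*, 2017.

[3] H. L. Bodlaender and T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM Journal on Computing*, 27, 1998.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part II. *Mathematical Programming*, 130, 2011.

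[6] X. Chen, Ph. L. Toint, and H. Wang. Complexity of partially separable convexly constrained optimization with non-Lipschitzian singularities. *SIAM Journal on Optimization*, 29, 2019.

[7] S. Chewi, S. Bubeck, and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.

[8] A. R. Conn, N. I. M. Gould, A. Sartenaer, and Ph. L. Toint. Convergence properties of minimization algorithms for convex constraints using a structured trust region. *SIAM Journal on Optimization*, 6, 1996.

[9] A. Cristofari. Block cubic Newton with greedy selection. arXiv:2407.18150.

[10] N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.

[11] S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. *STOC*, 2021. arXiv:2011.05365.

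[12] I. S. Duff and J. K. Reid. The multifrontal solution of indefinite sparse symmetric linear equations. *ACM Transactions on Mathematical Software*, 9, 1983.

[13] J.-P. Dussault. ARC$_q$: a new adaptive regularization by cubics. *Optimization Methods and Software*, 33, 2018.

[14] A. Griewank and Ph. L. Toint. On the unconstrained optimization of partially separable functions. In *Nonlinear Optimization 1981*, Academic Press, 1982.

[15] Y. Gu and Z. Song. A faster small treewidth SDP solver. arXiv:2211.06033.

[16] G. Haeser, H. Liu, and Y. Ye. Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. *Mathematical Programming*, 178, 2019.

[17] M. Kaess, H. Johannsson, R. Roberts, V. Ila, J. J. Leonard, and F. Dellaert. iSAM2: incremental smoothing and mapping using the Bayes tree. *International Journal of Robotics Research*, 31, 2012.

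[18] N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4, 1984.

[19] P. J. Lanzkron, D. J. Rose, and J. T. Wilkes. An analysis of approximate nonlinear elimination. *SIAM Journal on Scientific Computing*, 17, 1996.

[20] Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108, 2006.

[21] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. *ICML*, 2015.

[22] D. C. Sorensen. Updating the symmetric indefinite factorization with applications in a modified Newton's method. Technical Report ANL-77-49, Argonne National Laboratory, 1977.
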